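\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact exponents, restored scaling, and a continuum of avalanche classes\\ in fully connected Wilson-Cowan networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Critical avalanches in mean-field excitatory networks typically have the size exponent $\tau=3/2$ of a branching process.
We determine which size exponents become possible with inhibition, for the fully connected stochastic Wilson-Cowan model without external input in the limit of infinite size.
All exponents are proved in the form of two-sided bounds on tail probabilities.
For one excitatory and one inhibitory population, mutually coupled, there are exactly two scale-free classes: directed percolation, and a class with $\tau=5/4$, duration exponent $2$, and size-duration exponent $4$.
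This proves the values proposed by Piuvezam \emph{et al.} for the Hopf tricritical point and shows that they do not require tricriticality.
On the active side of this point the crossover time diverges with exponent $1/2$, which removes the reported breakdown of scaling.
With more populations the picture changes completely.
In strongly connected networks that obey Dale's law and are tuned to a double zero eigenvalue, every $\tau\geq5/4$ occurs with at most three populations, and every $\tau>1$ occurs with at most four.
\end{abstract}

\maketitle

\section{Introduction}

Continuous transitions into an absorbing state are usually described by directed percolation (DP)~\cite{Janssen,Grassberger}.
In mean-field theory, a single seed at such a transition generates a critical branching process~\cite{Harris}.
Its size $S$ and duration $T$ have power-law distributions with exponents $\tau=3/2$ and $\tau_t=2$, and $S$ scales as $T^\gamma$ with $\gamma=2$.
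The same values hold for any finite number of excitatory populations, provided that each can influence all the others.

Neuronal avalanches were first reported with exponents close to these~\cite{BP}, but later recordings gave different ones~\cite{Fontenele,zebra}.
Several mechanisms are known to change the exponents.
An external drive makes them vary continuously~\cite{diSanto}, and so can structural heterogeneity~\cite{Odor}.
Feed-forward chains of critical branching processes give the sequence $\tau=3/2,\,5/4,\,9/8,\ldots$~\cite{FosterNey,Sornette}.

The role of inhibition is less well understood, because it destroys the independence on which branching theory rests.
The standard setting is the Wilson-Cowan model~\cite{WC} in its stochastic form~\cite{Benayoun}.
DP exponents were found at its ordinary critical point~\cite{deCandia}, and an exception was noticed at its Bogdanov-Takens point~\cite{Corral}.
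Piuvezam, Marin, Copelli, and Mu\~noz~\cite{PMCM} then catalogued eight transitions, $T_1,\ldots,T_8$.
At $T_5$, which they named Hopf tricritical directed percolation (H+TDP), scaling arguments and simulations led them to $\tau=5/4$, $\tau_t=2$, $\gamma=4$, and a spreading exponent $\eta=2$.
They also reported a violation of the scaling relation $\theta=\beta/\nu_\parallel$.
Is this the only new avalanche class, and how far can inhibition move the exponents?

Here we answer these questions for fully connected networks without external input, taking the network size to infinity first.
For two mutually coupled populations, DP and the $5/4$ class are the only scale-free cases (Theorem~\ref{th:two}).
We prove the four exponents just listed, with windows of validity at finite size, and show that $\nu_\parallel=1/2$ on the active side (Theorem~\ref{th:BT}).
We then show that suitably tuned networks of at most four populations realize \emph{every} size exponent $\tau>1$ (Theorem~\ref{th:all}).
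These networks have no drive, no disorder, and no feed-forward structure.

Two classical processes lie behind these results.
The first is integrated Brownian motion, or random acceleration, whose persistence exponent $1/4$ and harmonic function are known~\cite{McKean,Sinai,GJW}; they were transferred to integrated random walks in Ref.~\cite{DW}.
The second is obliquely reflected diffusion in a wedge, whose exponents depend on the reflection angles~\cite{VW}.
We use the Lyapunov-function method developed for reflected random walks~\cite{AIM,MPW}.
What is new is the appearance of these processes in the neural model, and the estimates that control its microscopic dynamics where inputs become negative.

\section{The stochastic Wilson-Cowan model and its avalanches}

Consider finitely many populations of $N$ binary neurons each.
Let $X_i$ be the number of active neurons in population $i$, let $W$ be the matrix of synaptic weights, and put $s=WX$ and $|X|=\sum_iX_i$.
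\emph{Dale's law} requires each column of $W$ to be nonnegative (excitatory) or nonpositive (inhibitory).
As in Refs.~\cite{Benayoun,PMCM}, $X_i$ decreases by one at rate $\alpha X_i$, with $\alpha>0$.
It increases by one at rate
\begin{equation}
(N-X_i)\tanh[(s_i)_+/N]\;\xrightarrow[N\to\infty]{}\;(s_i)_+ ,
\label{eq:rates}
\end{equation}
where $s_+=\max(s,0)$.
We use the limiting rates everywhere except in Theorem~\ref{th:BT}(a).
They grow at most linearly, so the process does not explode and has finite moments at finite times.
The total jump rate is of order $|X|$.
We write $\LL$ for the generator, $b=s_+-\alpha X$ for the drift, and $b_V$ for the drift of a linear function $V$ of the state.

An avalanche starts from one active excitatory neuron.
Its duration $T$ is the hitting time of $X=0$.
Its size $S$ counts all activations, including the seed, so it consists of $2S-1$ jumps.
We say that avalanches \emph{have exponents $(\delta,\gamma)$} if
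\begin{equation}
\PP(T>t)\asymp t^{-\delta},\qquad \PP(S>n)\asymp n^{-\delta/\gamma}
\label{eq:tails}
\end{equation}
for $t,n\geq1$, and the law of $\log(S/T^\gamma)$ given $T>t$ is tight as $t\to\infty$.
In the customary notation,
\begin{equation}
\tau=1+\delta/\gamma,\qquad \tau_t=1+\delta .
\end{equation}
Here $\asymp$ means that the ratio is bounded above and below by positive constants.
Constants $c,C>0$ may change from line to line, and $\av{\cdot}$ denotes expectation.

At each critical point we measure the state by a \emph{height} $\rho(X)\geq0$.
Let $\sigma_L$ be the first time at which $\rho\geq L$, and let $\zeta_L=\min(\sigma_L,T)$.
The following criterion is proved in Appendix~\ref{ap:tails}.

\begin{lemma}\label{le:tails}
Let $\gamma\geq2$, $\delta>0$, $0<\kappa\leq1$, and $\ell\leq\infty$.
Let $\rho$ vanish at $0$, have bounded jumps, and satisfy $|X|\leq C\rho^{\gamma-1}$.
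Suppose that:

(a) some function $g\asymp\rho^\kappa$ satisfies $\LL g\leq-c\rho^{\kappa-1}$ and has jumps $O(\rho^{\kappa-\gamma/2})$, for large $\rho\leq\ell$;

(b) $\PP(\sigma_L<\infty)\asymp L^{-\delta}$ for $1\leq L\leq\ell$.

Then Eq.~\eqref{eq:tails} holds for $t\leq c\ell$ and $n\leq c\ell^\gamma$, with constants independent of $\ell$.
If $\ell=\infty$, avalanches have exponents $(\delta,\gamma)$.
Moreover, $\av{\zeta_L}\leq CL$ from every initial state, for $1\leq L\leq\ell$.
\end{lemma}

We will repeatedly use one elementary fact.
From any state in a fixed finite set, absorption within unit time has probability bounded below.
The expected total time spent at nonzero states of that set is therefore bounded, whatever the initial state.
Hence an inequality for $\LL f$ that holds for large $\rho$ can be used everywhere in Dynkin's formula, at the cost of an additive constant.

\section{Avalanche phase diagram for two populations}

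Let $X=(E,I)$, with inputs $s_E=w_{EE}E-w_{EI}I$ and $s_I=w_{IE}E-w_{II}I$.
Define $a=\alpha+w_{II}$, $K=w_{EI}w_{IE}$, and
\begin{equation}
w_c=\begin{cases}\alpha+K/a,& K\leq a^2,\\ 2\sqrt K-w_{II},&K\geq a^2.\end{cases}
\end{equation}

\begin{theorem}\label{th:two}
Let $N=\infty$, $w_{EE},w_{EI},w_{IE}>0$, and $w_{II}\geq0$.

(i) If $w_{EE}<w_c$, then $S$ and $T$ have exponentially bounded tails.

(ii) If $w_{EE}=w_c$ and $K<a^2$, avalanches have exponents $(1,2)$, so $\tau=3/2$.

(iii) If $w_{EE}=w_c$ and $K=a^2$, avalanches have exponents $(1,4)$, so $\tau=5/4$.

(iv) If $w_{EE}>w_c$, or if $w_{EE}=w_c$ and $K>a^2$, then $\PP(T=\infty)>0$.
\end{theorem}

The transitions $T_1$ and $T_2$ of Ref.~\cite{PMCM} belong to (ii), while both $T_5$ and $T_6$ belong to (iii).
Thus the $5/4$ class has codimension two and does not need tricriticality.
The part of the transcritical line beyond the Hopf point lies in (iv).

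The four cases reflect the spectrum of $A=W-\alpha\mathbf 1$.
A number $\lambda\geq0$ is an eigenvalue of $A$ exactly when
\[
w_{EE}=\alpha+\lambda+K/(a+\lambda),
\]
and $w_c$ is the minimum of the right-hand side over $\lambda\geq0$.
So in (i) there is no real eigenvalue $\lambda\geq0$, and in (iv) there is a positive one.
In (ii) zero is a simple eigenvalue, and in (iii) it is a double one.
We prove (i) and (iv) now, and the critical cases in Sec.~\ref{sec:scaling}.

\subsection{Quiescent phase}

Put $\vartheta=I/|X|\in[0,1]$.
The drift is homogeneous of degree one.
Along $\dot X=b$ we therefore have $d\log|X|/dt=\Lambda(\vartheta)$ and $\dot\vartheta=V(\vartheta)$, with $\Lambda$ and $V$ continuous.

At a zero of $V$ we have $s_+=(\alpha+\Lambda)X$.
Suppose that $\Lambda\geq0$ there.
Then $E>0$, since $E=0$ gives $s_+=0$.
Also $I>0$, since $I=0$ gives $s_I>0$.
Both inputs are then positive and $AX=\Lambda X$, which is impossible in case (i).

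Thus $\Lambda<0$ wherever $V=0$.
By compactness, $\Lambda-MV^2<0$ on $[0,1]$ for some $M$.
Choose a smooth $\psi$ with $\psi'$ uniformly close to $-MV$, and put $U=|X|e^{\psi(\vartheta)}$.
Then
\[
\LL U=(\Lambda+\psi'V)U+O(1)\leq-c|X|
\]
for large $|X|$.
So $U$ has bounded jumps, with mean at most $-c$ outside a finite set.
For small $\eps$, each jump from outside this set reduces the expectation of $e^{\eps U}$ by a fixed factor.
The number of jumps in an excursion from the set therefore has an exponential tail, and the number of visits to the set before absorption has a geometric tail.
This proves (i) for $S$.
It follows for $T$ because the total rate is at least $\alpha$ until absorption.

\subsection{Unbounded avalanches}

In case (iv) the eigenvalues $\lambda_-\leq\lambda_+$ are real and $\lambda_+>0$.
We have $e^{At}=e^{\lambda_-t}\mathbf 1+\varphi(t)(A-\lambda_-\mathbf 1)$, where
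\[
\varphi(t)=\int_0^te^{\lambda_+(t-t')+\lambda_-t'}dt' .
\]
The first column of $A-\lambda_-\mathbf 1$ is $(a+\lambda_+,w_{IE})$, a positive eigenvector for $\lambda_+$.
Both inputs are positive at this vector and at $(1,0)$.
Put $\psi(t)=e^{\lambda_-t}+\varphi(t)$.
This function is of order $e^{\lambda_+t}$, or $(1+t)e^{\lambda_+t}$ if the eigenvalues coincide, and $\|e^{At}\|\leq C\psi(t)$.
For $X_0=(n,0)$, both inputs along $e^{At}X_0$ are at least $cn\psi(t)$.

Start the process at $X_0$, and stop it when $\|X(t)-e^{At}X_0\|>\eps n\psi(t)$.
For small $\eps$, both inputs stay positive until then, so
\[
X(t)-e^{At}X_0=\mathcal M_t+\int_0^tAe^{A(t-t')}\mathcal M_{t'}\,dt' ,
\]
where the stopped martingale $\mathcal M$ satisfies $\av{\|\mathcal M_t\|^2}\leq Cn\psi(t)$.
Apply Doob's inequality on unit time intervals and sum over them.
With probability $1-O(n^{-1/3})$ we get $\|\mathcal M_t\|\leq[n\psi(t)]^{2/3}$ for all $t$.
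On this event the right-hand side above is $O(n^{2/3}\psi(t))$, so for large $n$ the process is never stopped and survives.
Since $(n,0)$ is accessible from the seed, (iv) follows.

\section{Scaling properties at the two critical transitions}\label{sec:scaling}

\subsection{Directed percolation\protect\\ (Transcritical bifurcation)}\label{sec:DP}

We first give a way to eliminate fast variables, which is used again in Sec.~\ref{sec:twins}.
Take $\rho=|X|$.

\begin{lemma}\label{le:fast}
Let $Y$ be a linear, possibly vector-valued, function of $X$, with Euclidean norm $|Y|$.
Suppose that
\begin{equation}
Y\cdot b_Y\leq-c|Y|^2,\qquad \|b\|\leq C|Y| .
\label{eq:contract}
\end{equation}
For each $d>0$ there is a smooth function $Q_d\asymp|Y|^4\rho^{d-4}$, homogeneous of degree $d$, such that for large $\rho$
\begin{equation}
\LL Q_d\leq-c|Y|^4\rho^{d-4}+C\rho^{d-2}.
\label{eq:Q}
\end{equation}
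\end{lemma}

\emph{Proof.}
Take $Q_d=|Y|^4(\rho^2+M^2|Y|^2)^{(d-4)/2}$.
For $Y\neq0$ put $\lambda=-Y\cdot b_Y/|Y|^2\geq c$.
Then
\begin{align*}
\frac{b\cdot\nabla Q_d}{Q_d}&=-4\lambda+(d-4)\frac{\rho\, b_\rho-\lambda M^2|Y|^2}{\rho^2+M^2|Y|^2}\\
&\leq-\min(d,4)\lambda+C/M ,
\end{align*}
which is at most $-c$ for large $M$.
The Taylor remainder in $\LL Q_d$ is $O[(1+|Y|^2)\rho^{d-3}]$.
Now use $|Y|^2\rho\leq\eps|Y|^4+\rho^2/\eps$. \hfill$\square$

Let $f$ be smooth, positive, and homogeneous of degree $d$ where $|Y|/\rho$ is small.
We extend it to all states as $\bar f=\chi f+(1-\chi)\rho^d$.
Here $\chi$ is a smooth cutoff function of $|Y|/\rho$ that equals one near zero.
Then $\bar f\asymp\rho^d$ and $\LL\bar f=O(\rho^d)$.

In case (ii), put $w=K/a<a$, $J=w_{EI}I/w$, and $Y=J-E$.
The drifts are
\[
b_E=-\min(wY,\alpha E),\qquad b_J=-\min(aY,\alpha J).
\]
For $Y\leq0$ this gives $b_Y=-(a-w)Y$.
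For $Y>0$ it gives $b_Y\leq-\min(a-w,\alpha)Y$, by the inequality
\begin{equation}
\min(u_1,u_2)-\min(v_1,v_2)\geq\min_i(u_i-v_i).
\label{eq:min}
\end{equation}
Hence Eq.~\eqref{eq:contract} holds.

In a cone $|Y|\leq\eps\rho$, the variable $R=(aE-wJ)/(a-w)$ has zero drift, and both $R$ and its variance per unit time are of order $\rho$.
For large $M$, the function $g=\overline{R^{1/2}}+MQ_{1/2}$ therefore satisfies $\LL g\leq-c\rho^{-1/2}$ for large $\rho$.
Concavity gives this inside the cone, and Eq.~\eqref{eq:Q} gives it outside.
This is hypothesis (a) of Lemma~\ref{le:tails}, with $\gamma=2$.

Next put $\bar h=\bar R$ and $G=g+MQ_1$, with $M$ large.
Since $\LL\bar h=0$ in the cone, we have $|\LL\bar h|\leq-\LL G$ for large $\rho$.
As $G\geq0$, Dynkin's formula from any state $X_0$ yields
\begin{equation}
\left|\av{\bar h(X(\zeta_L))}-\bar h(X_0)\right|\leq G(X_0)+C .
\label{eq:dynkin}
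\end{equation}
From the seed we can activate many excitatory neurons, and then activate inhibitory ones while $Y<0$.
This reaches states with bounded $Y$ and arbitrarily large $\rho$, where $G=o(\bar h)$.
From one such state the expectation in Eq.~\eqref{eq:dynkin} is bounded below.
Starting from the seed, it is therefore bounded above and below for large $L$.
Since $\bar h\asymp\rho$, we obtain $\PP(\sigma_L<\infty)\asymp1/L$, and Lemma~\ref{le:tails} proves (ii).

\subsection{The H+TDP class\protect\\ (Bogdanov-Takens bifurcation)}

The next result contains case (iii) of Theorem~\ref{th:two}.

\begin{theorem}\label{th:BT}
Let $K=a^2$, $w_{EE}=w_c+\Delta>0$, and $N\leq\infty$.
Put $\ell=\min(|\Delta|^{-1/2},N^{1/5})$.
If $w_{EI}=w_{IE}=a$, as at $T_5$, replace $N^{1/5}$ by $N^{1/4}$.
The following hold with constants independent of $\Delta$ and $N$.

(a) For $1\leq t\leq c\ell$ and $1\leq n\leq c\ell^4$,
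\[
\PP(T>t)\asymp t^{-1},\qquad\PP(S>n)\asymp n^{-1/4}.
\]
If $\ell=\infty$, avalanches have exponents $(1,4)$.

(b) If $\Delta=0$ and $N=\infty$, then $\av{|X(t)|}\asymp t^2$ for $t\geq1$.

(c) If $0<\Delta\leq c$ and $N=\infty$, then for all $t\geq1$
\[
\PP(T>t)\asymp\max(t^{-1},\Delta^{1/2}).
\]
\end{theorem}

Part (b) says that $\eta=2$.
Part (c) says that critical behavior ends at times of order $\Delta^{-1/2}$, so $\nu_\parallel=1/2$ on the active side.
The deterministic exponents found at $T_5$ in Ref.~\cite{PMCM} are $\beta=1/2$ and $\theta=1$, and with them $\theta=\beta/\nu_\parallel$ holds.
The reported violation came from taking $\nu_\parallel=1$.

\subsubsection{Reduction to random acceleration}

Put $r=w_{EI}/a$, $J=rI$, $x=E+J$, and $y=E-J$.
Let $\LL_*$ be the generator for $\Delta=0$ and $N=\infty$.
For this generator, $s_E=\alpha E+ay$ and $rs_I=\alpha J+ay$, so
\begin{equation}
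b_E=\max(ay,-\alpha E),\quad b_J=\max(ay,-\alpha J).
\label{eq:BTdrift}
\end{equation}
The variance of $y$ per unit time is $2vx+O(|y|)$, where $v=\alpha(1+r)/2$.
Where both inputs are nonnegative, $b_x=2ay$ and $b_y=0$.
The leading part of the generator will thus be
\begin{equation}
\LL_0=2ay\,\partial_x+vx\,\partial_y^2 .
\end{equation}
Dividing $\LL_0$ by $x$ amounts to measuring time by the number of activations.
On that clock, $y$ is a Brownian motion and $x^2$ is proportional to its integral.
This explains why the size has the persistence exponent $1/4$.
We now prove it for the actual process.

Say that $f$ has \emph{degree $d$} if it is smooth on $\{x\geq0\}\setminus\{0\}$ and $f(\lambda^3x,\lambda^2y)=\lambda^df(x,y)$.
We set $f(0)=0$.
Take the height $\rho=(x^4+y^6)^{1/12}$, which has degree one.
For $f$ of degree $d$ we have $\partial_x^i\partial_y^jf=O(\rho^{d-3i-2j})$.
Since $x\leq\rho^3$ and $|y|\leq\rho^2$, Taylor's formula gives
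\begin{equation}
\LL_*f=b_xf_x+b_yf_y+vxf_{yy}+O(\rho^{d-2}).
\label{eq:taylor}
\end{equation}

Let $\mathcal D$ be the set where an input is negative.
Outside $\mathcal D$, Eq.~\eqref{eq:taylor} reads $\LL_*f=\LL_0f+O(\rho^{d-2})$.
In $\mathcal D$, Eq.~\eqref{eq:BTdrift} and $a\geq\alpha$ give
\begin{equation}
y<0,\quad x\leq C|y|,\quad b_y\geq0,\quad b_x\leq-\alpha|y| .
\label{eq:dead}
\end{equation}

In our variables, the harmonic function of Refs.~\cite{McKean,GJW} is
\begin{equation}
h=\frac1{\Gamma(\frac16)}\int_0^\infty\Big(y^3+\frac{9v}{4a}x^2\xi\Big)_+^{1/6}\xi^{-5/6}e^{-\xi}d\xi .
\label{eq:h}
\end{equation}
Appendix~\ref{ap:h} verifies the properties we need.
We have $\LL_0h=0$, and both $h$ and $h_y$ are positive for $x>0$.
For $d>0$, the power $h^d$ has degree $d$ and vanishes to infinite order on the half-line $x=0$, $y<0$.
In $\mathcal D$ we have $x/\rho^3=O(1/\rho)$, so there $h^d$ and its derivatives are smaller than any power of $1/\rho$.

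\subsubsection{Lyapunov functions}

Choose a positive function $\phi_d$ of degree $d$ such that
\[
\phi_d=|y|^{d/2}-\mathrm{sgn}(y)\,x|y|^{(d-3)/2}\quad\text{for }x\leq\tfrac14|y|^{3/2}.
\]
Then $\LL_0\phi_d<0$ at $x=0$.
In $\mathcal D$, for large $\rho$, we have $\partial_x\phi_d=|y|^{(d-3)/2}$, $\partial_y\phi_d<0$, and $x\partial_y^2\phi_d=O(\rho^{d-2})$.
Equations~\eqref{eq:taylor} and \eqref{eq:dead} then give $\LL_*\phi_d\leq-c\rho^{d-1}$ in $\mathcal D$.

Now define
\[
g=h^{1/2}+\eps\phi_{1/2},\qquad u=h^3-\eps\phi_3 .
\]
We have $\LL_0h^d=d(d-1)vxh^{d-2}h_y^2$.
For $d=1/2$ and $d=3$, this has a strict sign on the compact arc $\rho=1$ except at its two endpoints, and near those endpoints $\LL_0\phi_d<0$.
For small $\eps$, therefore, $\LL_0g<0<\LL_0u$ on the whole arc.
Combining the estimates inside and outside $\mathcal D$, we obtain for large $\rho$
\begin{equation}
\begin{aligned}
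\LL_*g&\leq-c\rho^{-1/2},&\LL_*u&\geq c\rho^2,\\
\LL_*\rho^3&\leq C\rho^2,&|\LL_*h|&\leq C\rho^{-1}.
\end{aligned}
\label{eq:four}
\end{equation}
For the third bound in $\mathcal D$, note that $b_y\partial_y\rho^3\leq0$ and $b_x=O(|y|)$ there.

We next restore $\Delta$ and $N$.
For $f$ of degree $d$ and large $\rho\leq\ell$, we claim that
\begin{equation}
|(\LL-\LL_*)f|\leq C\rho^{d-1}(\rho/\ell)^2 .
\label{eq:pert}
\end{equation}
Indeed, the activation rates change by $O(|\Delta|x+x^2/N)$, and the jumps of $f$ are $O(\rho^{d-2})$.
This gives the bound $C\rho^{d-1}(|\Delta|\rho^2+\rho^5/N)$.

At $T_5$, where $r=1$, the finite-size term is smaller.
The rate corrections are $-X_i(s_i)_+/N+O(x^3/N^2)$.
Because $E-I=y$ and $s_E-s_I=\alpha y$, the two corrections differ by $O(x|y|/N+x^3/N^2)$.
The two activations change $f$ by $\pm f_y+O(\rho^{d-3})$, with opposite signs.
Their total effect is thus $O(\rho^{d+3}/N)$ for $\rho^4\leq N$.
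This proves Eq.~\eqref{eq:pert} in both cases.

Consequently, for large $\rho\leq c\ell$, the first three bounds in Eq.~\eqref{eq:four} hold for $\LL$, and
\begin{equation}
|\LL h|\leq C\rho^{-1}+C\rho^2/\ell^2 .
\label{eq:Lh}
\end{equation}

\subsubsection{Sizes and durations}

Let $L\leq c\ell$, start at $X_0$ with $0<\rho_0=\rho(X_0)<L$, and put $H_L=\av{h(X(\zeta_L))}$.
Apply Dynkin's formula to $g$ and to $u$.
Since $u\leq h^3\leq CL^2h$ at time $\zeta_L$,
\begin{align}
\Big\langle\int_0^{\zeta_L}\rho^{-1/2}dt\Big\rangle&\leq C\rho_0^{1/2},\nonumber\\
\Big\langle\int_0^{\zeta_L}\rho^2dt\Big\rangle&\leq C(L^2H_L+\rho_0^3).
\label{eq:occ}
\end{align}
Equation~\eqref{eq:Lh} now gives
\[
|H_L-h(X_0)|\leq C\rho_0^{1/2}+C(L^2H_L+\rho_0^3)/\ell^2 .
\]
Decrease $c$ so that the coefficient of $H_L$ on the right is at most $1/2$.
Then $H_L$ is bounded above when $X_0$ is the seed.
For $X_0=(n,0)$ we have $h(X_0)\geq n^{1/2}\asymp\rho_0$.
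Fixing $n$ large makes $H_L$ bounded below, once $\ell$ is large.
This state is reached directly from the seed with probability bounded below.
Hence, from the seed, $H_L\asymp1$ for large $L\leq c\ell$.

Since $h\leq C\rho$, it follows that $\PP(\sigma_L<\infty)\geq c/L$.
Conversely, Dynkin's formula for $\rho^3$ and Eq.~\eqref{eq:occ} give $L^3\PP(\sigma_L<\infty)\leq CL^2$.
The function $g$ is of order $\rho^{1/2}$ and has jumps $O(\rho^{-3/2})$.
Lemma~\ref{le:tails}, with $\delta=1$ and $\gamma=4$, proves (a).
For bounded $\ell$ the statement is empty if $c$ is small.

\subsubsection{Spreading}

Let $\Delta=0$ and $N=\infty$, and write $\mathcal N(t)=\av{E(t)}$.
By Eq.~\eqref{eq:BTdrift}, $b_y\geq0$, $yb_y\leq0$, and $ay\leq b_E\leq ay_+$.
So $\av{y(t)}\geq1$, the function $\mathcal N$ increases, and $\mathcal N\leq\av x\leq2\mathcal N$.
Also $\LL y^2\leq Cx$, whence $\av{y(t)^2}\leq Ct\mathcal N(t)$ for $t\geq1$.
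By the Cauchy-Schwarz inequality,
\[
\mathcal N'(t)\leq a\big[\av{y(t)^2}\PP(T>t)\big]^{1/2}\leq C\mathcal N(t)^{1/2},
\]
so $\mathcal N(t)\leq Ct^2$.

For large $M$, part (a) gives $\PP(S>t^4,\,T\leq Mt)\geq c/t$.
The mean number of jumps by time $Mt$ is therefore at least $ct^3$.
It is also at most $CMt\,\mathcal N(Mt)$.
This gives the lower bound in (b).

\subsubsection{Crossover on the active side}

Let $N=\infty$, let $\Delta>0$ be small, and take $L=c\ell$ with $\ell=\Delta^{-1/2}$.
By (a) and monotonicity in $t$, it suffices to prove $\PP(T=\infty)\geq c/\ell$.

We first show that $y$ becomes large with probability at least $c/L$.
The interval $[\zeta_{2^{j-1}},\zeta_{2^j})$ is nonempty with probability $O(2^{-j})$.
By Lemma~\ref{le:tails}, its mean length is then $O(2^j)$.
Summing over $j$ gives $\langle\int_0^{\zeta_L}\rho\,dt\rangle\leq CL$.

Let $\mathcal E$ be the event that $\sigma_L<\infty$ and $y<\eps^2L^2$ throughout $[0,\sigma_L]$.
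While $y<\eps^2L^2$ and $\rho<L$,
\[
b_x\leq2ay_++\Delta x\leq C(\eps L+1)\rho .
\]
Hence $\av{x(\sigma_L)\mathbf 1_{\mathcal E}}\leq C(\eps L^2+L)$.
We also have $h\leq C(x^{1/3}+y_+^{1/2})$ and $\PP(\mathcal E)\leq C/L$.
H\"older's inequality gives
\[
\av{h(X(\sigma_L))\mathbf 1_{\mathcal E}}\leq C(\eps+1/L)^{1/3}+C\eps .
\]
For a small fixed $\eps$ and large $L$, this is less than $H_L/2$.
Since $h\leq CL$ at time $\sigma_L$, the variable $y$ reaches $\eps^2L^2\asymp1/\Delta$ with probability at least $c/L$.

On $\{y\geq0\}$ we have $b_y=\Delta E$, and the total rate is at most $CE$.
Therefore $\LL e^{-c\Delta y}\leq0$ there, for small $c$.
Starting from $y_0>0$, the probability of ever reaching $y\leq0$ is thus at most $e^{-c\Delta y_0}$.
For $y_0\asymp1/\Delta$ this is bounded away from one.
Extinction requires $y=0$, so (c) follows.

\section{Three and four populations:\protect\\ A continuum of exponents}\label{sec:twins}

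Consider two identical \emph{twin} populations, labeled $j=1,2$, and one or two \emph{hub} populations, labeled $i=3$ or $i=3,4$.
Given $r_i>0$, put
\[
\Sigma=X_1+X_2,\qquad J_i=r_iX_i,\qquad Y_i=J_i-\Sigma .
\]
We specify the weights through the inputs,
\begin{equation}
s_j=\alpha X_j+\sum_i\mu_iY_i,\qquad s_i=\alpha X_i+\frac{\nu_i}{r_i}Y_i .
\label{eq:twins}
\end{equation}
The drift vanishes on $Y=0$, so both the sum and the difference of the twins are marginal.
We use three families, named after the signs of their populations.
\begin{itemize}
\item \textbf{EII}: $\mu_3\geq\alpha$ and $0<\nu_3<\mu_3$. The hub is excitatory and the twins inhibit each other.
\item \textbf{EEI}: $\nu_3<2\mu_3<0$ and $\nu_3\leq-\alpha$. The twins are excitatory and share an inhibitory hub.
\item \textbf{EEEI}: $0<\mu_3=-\mu_4<\alpha/2$ and $-\alpha=\nu_4<\nu_3<0$. Only population 4 is inhibitory.
\end{itemize}
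Expanding Eq.~\eqref{eq:twins} shows that all these networks obey Dale's law and are strongly connected.
The seed is in population 3 for EII, and in population 1 otherwise.
The first two families resemble familiar circuits: mutually inhibiting interneuron classes~\cite{Hertag}, and excitatory assemblies that compete through common inhibition~\cite{WongWang}.
Among three-population networks with the twin symmetry, they have codimension two.

The exponents depend on only two combinations of the parameters,
\begin{equation}
m=\Big(1-\sum_i\frac{2\mu_i}{\nu_i}\Big)^{-1},\quad
k=m^2\Big(1+\sum_i\frac{4r_i\mu_i^2}{\nu_i^2}\Big).
\end{equation}
The range of $m$ is $(-1,0)$ for EII, $(1,\infty)$ for EEI, and $(0,1)$ for EEEI.
For each $m$, varying the $r_i$ gives every $k>m^2$.
Let $f_p$ be the even solution, with $f_p(0)=1$, of
\begin{multline}
[1+(k-2m)z^2]f''+2(p-1)(m-k)zf'\\+kp(p-1)f=0 .
\label{eq:ode}
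\end{multline}
The leading coefficient is positive on a neighborhood of $[-1,1]$.
Call $p>0$ \emph{admissible} if $f_p>0$ on $[0,1]$ and
\begin{equation}
F(p)\equiv(1+m)f_p'(1)-mp\,f_p(1)=0 .
\label{eq:F}
\end{equation}

\begin{theorem}\label{th:all}
Let $N=\infty$, and consider a network in one of the three families.

(a) If $p$ is admissible, avalanches have exponents $(p,2)$, that is,
\[
\tau=1+p/2,\qquad\tau_t=1+p,\qquad\gamma=2 .
\]

(b) Every EII or EEI network has exactly one admissible $p$.
It satisfies $p>1$ for EII and $p<1$ for EEI.

(c) Every $\tau>3/2$ occurs in EII, every $\tau\in(5/4,3/2)$ occurs in EEI, and every $\tau\in(1,3/2)$ occurs in EEEI.
\end{theorem}

Theorem~\ref{th:two} supplies the values $5/4$ and $3/2$.
So every $\tau\geq5/4$ occurs with at most three populations, and every $\tau>1$ with at most four.

As an example, $f_2=1-kz^2$, so $p=2$ is admissible when $k=-m$.
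With $\alpha=1$, the EII network
\[
W=\begin{pmatrix}-1&-2&1/4\\-2&-1&1/4\\-8&-8&2\end{pmatrix}
\]
has $k=-m=1/3$, and therefore $\tau=2$ and $\tau_t=3$.

We prove (a) below.
It implies that an admissible $p$ is unique.
The remaining assertions concern Eq.~\eqref{eq:ode} only, and are proved in Appendix~\ref{ap:ode}.

\subsection{Relaxation of the fast variables}

We check Eq.~\eqref{eq:contract}.
With $D=\sum_i\mu_iY_i$, the drifts are
\[
b_{X_j}=\max(D,-\alpha X_j),\quad b_{J_i}=\max(\nu_iY_i,-\alpha J_i),
\]
so $\|b\|\leq C|Y|$.

For a single hub, drop the index $i$; note that $\mu$ and $\nu$ have the same sign.
If $\mu Y\geq0$, then $b_Y=-(2\mu-\nu)Y$, and $2\mu>\nu$ in both families.
If $\mu Y<0$, then $-b_J=\min(|\nu Y|,\alpha J)$ and
\[
\min(|\mu Y|,\alpha\Sigma)\leq-b_\Sigma\leq\min(2|\mu Y|,\alpha\Sigma).
\]
Now apply Eq.~\eqref{eq:min}.
For EII we have $Y<0$ and $b_Y\geq\min(\mu-\nu,\alpha)|Y|$.
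For EEI we have $Y>0$ and $b_Y\leq-\min(2\mu-\nu,\alpha)Y$.

For EEEI the hub inputs are never negative.
Also $b_\Sigma=\omega\mu_3(Y_3-Y_4)$ for some state-dependent $\omega\in[0,2]$.
Therefore
\begin{align*}
Y\cdot b_Y&=\nu_3Y_3^2-\alpha Y_4^2-\omega\mu_3(Y_3^2-Y_4^2)\\
&\leq-|\nu_3|Y_3^2-(\alpha-2\mu_3)Y_4^2 .
\end{align*}
Lemma~\ref{le:fast} thus applies to all three families, with $\rho=|X|$.

\subsection{Oblique reflection of the slow variables}

Define
\[
R=m\Big(\Sigma-\sum_i\frac{2\mu_i}{\nu_i}J_i\Big),\qquad Z=X_1-X_2,
\]
and put $z=Z/R$.
Note that $R=\Sigma+O(|Y|)$.
In a narrow cone $|Y|\leq\eps\rho$, the hub inputs are positive and $R\asymp\rho$.
Writing $e_j=(-s_j)_+$, we find there
\begin{equation}
b_R=m(e_1+e_2),\qquad b_Z=e_1-e_2 .
\end{equation}
We have $e_j\leq C|Y|$, and $e_j>0$ forces $X_j\leq C|Y|$.
In that case $z$ is within $C|Y|/\rho$ of the edge $z=(-1)^j$.

The slow variables thus move without drift in the wedge $|Z|\leq R$, and are pushed obliquely when a twin is nearly silent.
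The push lowers the total activity if $m<0$ and raises it if $m>0$.
This is what changes the exponent.

In the cone, each population jumps at total rate $2\alpha$ times its size, up to $O(|Y|)$.
Let $f(R,Z)$ be smooth and homogeneous of degree $d$.
Taylor's formula gives
\begin{equation}
\LL f=\LL_1f+\sum_je_j\mathcal B_jf+O[(1+|Y|)\rho^{d-2}],
\label{eq:wedge}
\end{equation}
where $\mathcal B_1=m\partial_R+\partial_Z$, $\mathcal B_2=m\partial_R-\partial_Z$, and
\[
\LL_1=\alpha\left(R\,\partial_Z^2+2mZ\,\partial_R\partial_Z+kR\,\partial_R^2\right).
\]
Since $k>m^2$, this operator is elliptic for $z$ in a neighborhood of $[-1,1]$.

Let $p$ be admissible, and now write $h=R^pf_p(z)$.
Equation~\eqref{eq:ode} says that $\LL_1h=0$.
Equation~\eqref{eq:F} and evenness say that $\mathcal B_jh=0$ on edge $j$.

\subsection{Avalanche exponents}

Fix $0<\kappa<p$.
The gradient of $h$ does not vanish, by Euler's identity and $h>0$.
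Ellipticity and concavity then give $\LL_1h^{\kappa/p}\leq-cR^{\kappa-1}$.
For small $\eps'>0$, the positive function
\[
f=h^{\kappa/p}+\eps'R^\kappa(z^2-1)
\]
satisfies the same bound.
On edge $j$ it also satisfies $\mathcal B_jf=-2\eps'(1+m)R^{\kappa-1}<0$.

Put $g_\kappa=\bar f+MQ_\kappa$, with the extension defined in Sec.~\ref{sec:DP}.
Then $g_\kappa\asymp\rho^\kappa$, and for large $\rho$
\begin{equation}
\LL g_\kappa\leq-c\rho^{\kappa-1}(1+e_1+e_2).
\label{eq:gk}
\end{equation}
To see this, first choose $\eps$ so small that Eq.~\eqref{eq:wedge} gives the bound for $\bar f$ in the cone.
Then choose $M$ so large that the negative term in Eq.~\eqref{eq:Q} dominates $\LL\bar f=O(\rho^\kappa)$ outside the cone, where $e_j=O(\rho)$.
The remaining term $CM\rho^{\kappa-2}$ is negligible.
Taking $\kappa=\min(1,p/2)$ verifies hypothesis (a) of Lemma~\ref{le:tails}, with $\gamma=2$.

For hypothesis (b), note that $\mathcal B_jh=O(|Y|\rho^{p-2})$ wherever $e_j>0$ in the cone.
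By Eq.~\eqref{eq:wedge}, in the cone
\[
|\LL\bar h|\leq C\rho^{p-2}(1+|Y|)(1+e_1+e_2),
\]
and outside it $|\LL\bar h|\leq C\rho^p$.
It follows that
\[
|\LL\bar h|\leq
\begin{cases}C\rho^{p-5/4}(1+e_1+e_2),&|Y|\leq\rho^{3/4},\\
C|Y|^4\rho^{p-7/2},&|Y|>\rho^{3/4}.\end{cases}
\]
Choose $\kappa$ with $\max(0,p-1/4)<\kappa<p$, and put $G=M(g_\kappa+Q_{p+1/2})$.
Since $\rho^{p-3/2}=o(\rho^{\kappa-1})$, Eqs.~\eqref{eq:Q} and \eqref{eq:gk} give $|\LL\bar h|\leq-\LL G$ for large $M$ and $\rho$.
So Eq.~\eqref{eq:dynkin} holds for these functions as well.

States with bounded $Y$ and arbitrarily large $\rho$ are accessible from the seed.
For EII, activate many hub neurons, and then activate twin neurons while $Y>0$.
For the other families, activate many neurons of population 1, and then activate each hub while $Y_i<0$.
All these steps have positive rate, and at the resulting states $G=o(\bar h)$.
As in Sec.~\ref{sec:DP}, we conclude that $\av{\bar h(X(\zeta_L))}\asymp1$.
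Since $\bar h\asymp\rho^p$, we get $\PP(\sigma_L<\infty)\asymp L^{-p}$, and Lemma~\ref{le:tails} proves Theorem~\ref{th:all}(a).

\section{Conclusions}

For the infinite, fully connected, undriven Wilson-Cowan model, the effect of inhibition on avalanches depends sharply on the number of populations.

With two mutually coupled populations, there is exactly one class besides DP.
It appears wherever the Hopf and transcritical lines meet, and its size exponent is that of the random acceleration problem.
Its apparent breakdown of scaling disappears once the crossover time is computed.
Tricriticality enters our analysis only through the finite-size window, where it extends the proved range of durations from $N^{1/5}$ to $N^{1/4}$.
We have not shown that these windows are the true cutoffs.
The analogous cutoff problem for one population with cubic saturation is studied in Ref.~\cite{Kojima}.

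With three populations the exponents vary continuously with the synaptic weights, and with four the size exponent can take any value above one.
The cause is the non-negativity of the firing rates, which acts as an oblique reflection on two marginal modes.
A size exponent different from $3/2$ therefore does not by itself imply external drive, disorder, or spatial structure.
These networks do require tuning, and they all have $\gamma=2$, so they do not account for measurements of smaller $\gamma$~\cite{Fontenele}.
The possible values of $\gamma$ with more populations, and the behavior of these transitions on finite-dimensional lattices, remain open.

\appendix

\section{From heights to sizes and durations}\label{ap:tails}

We prove Lemma~\ref{le:tails}.
From a state with $\rho<L$, Dynkin's formula for $g$ gives $cL^{\kappa-1}\av{\zeta_L}\leq CL^\kappa$.
So $\av{\zeta_L}\leq CL$.
The total rate is at most $CL^{\gamma-1}$ until then, so the mean number of jumps is at most $CL^\gamma$.
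These bounds are uniform in the initial state.
By the Markov property, the time divided by $L$ and the number of jumps divided by $L^\gamma$ have uniformly exponential tails.

\emph{Upper bounds.}
Cut the avalanche at the times $\zeta_{2^j}$, $j\geq0$.
The piece ending at $\zeta_{2^j}$ is nonempty with probability at most $C2^{-j\delta}$.
Let $1/t\leq\eps\leq1$.
If $\sigma_{\eps t}=\infty$, only pieces with $2^j\leq2\eps t$ occur, and over these $\sum_j(2^j/t)^{1/2}\leq C$.
If in addition $T>t$, some piece lasts longer than $c(2^j/t)^{1/2}t$.
If instead $S>t^\gamma$, some piece contains more than $c(2^j/t)^{1/2}t^\gamma$ jumps.
Hence
\begin{multline}
\PP(\sigma_{\eps t}=\infty;\ T>t\text{ or }S>t^\gamma)\\
\leq C\sum_{2^j\leq2\eps t}2^{-j\delta}e^{-c(t/2^j)^{1/2}}\leq C\eps t^{-\delta}.
\label{eq:upper}
\end{multline}
Taking $\eps=1$ and using (b) gives the upper bounds in Eq.~\eqref{eq:tails}.

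\emph{Lower bounds.}
Choose $C_1$ such that $g\leq C_1L^\kappa$ on $\{\rho\leq2L\}$.
Then choose $M$ such that $g\geq(C_1+1)L^\kappa$ on $\{\rho\geq ML\}$.
Let $L$ be large with $ML\leq\ell$, and put $\psi=(g-C_1L^\kappa)_+^2$.
This function vanishes at time $\sigma_L$ and is at least $L^{2\kappa}$ at time $\sigma_{ML}$.
For $\rho<L$ we have $\LL\psi=0$.
For $L\leq\rho<ML$, hypothesis (a) and the inequality $(u+v)_+^2\leq u_+^2+2u_+v+v^2$ bound $\LL\psi$ by $CL^{2\kappa-\gamma}$ times the total rate.

Start at $\sigma_L$, and stop at $\zeta_{ML}$ or after time $\eps L$.
The expected value of $\psi$ is then at most $C\eps L^{2\kappa}$.
The same holds if we stop after at most $2\eps L^\gamma$ jumps instead.
Therefore
\begin{equation}
\PP(\sigma_{ML}<\infty;\ T\leq\eps L\text{ or }S\leq\eps L^\gamma)\leq C\eps L^{-\delta}.
\label{eq:lower}
\end{equation}
For small $\eps$ this is less than half of $\PP(\sigma_{ML}<\infty)$, which gives the lower bounds.

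\emph{Tightness.}
Let $\ell=\infty$ and condition on $T>t$.
By Eq.~\eqref{eq:tails}, $T/t$ and $S/t^\gamma$ are bounded above in probability.
By Eq.~\eqref{eq:upper}, the height reaches $\eps t$ with conditional probability $1-O(\eps)$.
Equation~\eqref{eq:lower}, at level $ML=\eps t$ and with a second, smaller parameter in place of its $\eps$, then bounds $S/t^\gamma$ away from zero in probability.

\section{The harmonic function}\label{ap:h}

Put $c_0=9v/(4a)$ and $z=y^3/(c_0x^2)$.
For $x>0$, Eq.~\eqref{eq:h} has the form $h=(c_0x^2)^{1/6}\Psi(z)$.
The equation $\LL_0h=0$ reduces to Kummer's equation,
\[
z\Psi''+(\tfrac23-z)\Psi'+\tfrac16\Psi=0 .
\]
The integral representation of Tricomi's function $U$~\cite{DLMF} gives
\[
\Psi(z)=\begin{cases}U(-\frac16,\frac23,z),&z>0,\\[2pt] \frac16e^zU(\frac56,\frac23,-z),&z<0.\end{cases}
\]
Both expressions solve this equation.
By the connection formula and Kummer's transformation, both equal
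\[
\frac{\Gamma(\frac13)}{\Gamma(\frac16)}\,{}_1F_1(-\tfrac16;\tfrac23;z)+\frac{\Gamma(-\frac13)}{\Gamma(-\frac16)}\,z^{1/3}\,{}_1F_1(\tfrac16;\tfrac43;z),
\]
with the real cube root.
So $h$ is smooth and harmonic for $x>0$, and $h_y>0$ at $y=0$.
For $y\neq0$, differentiating Eq.~\eqref{eq:h} gives $h_y>0$.

Near $x=0$ with $y>0$, the integral is smooth and positive.
For $y<0$, the function $|z|^{5/6}U(\frac56,\frac23,|z|)$ is smooth and positive in $1/|z|$, up to $1/|z|=0$.
The factor $e^z$ then makes every positive power of $h$ vanish to infinite order at $x=0$.

\section{Which exponents are admissible?}\label{ap:ode}

We prove parts (b) and (c) of Theorem~\ref{th:all}.
The solution $f_p$ depends smoothly on $(p,m,k)$.
We have $f_0=f_1=1$, so $F(0)=0$ and $F(1)=-m$.
For $0<p<1$, the coefficient $kp(p-1)$ in Eq.~\eqref{eq:ode} is negative, so $f_p$ is increasing and positive on $[0,1]$.

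\emph{Existence for EEI.}
Here $m>1$, so $F(1)<0$.
The function $v=\partial_pf_p'|_{p=0}$ satisfies $v(0)=0$ and
\[
[1+(k-2m)z^2]v'+2(k-m)zv=k .
\]
Substituting $kz/(1+kz^2)$ for $v$ on the left gives $k-4kmz^2/(1+kz^2)^2\leq k$.
By comparison, $v(1)\geq k/(1+k)>m/(1+m)$.
Hence $F'(0)=(1+m)v(1)-m>0$, and $F$ has a zero in $(0,1)$.

\emph{Existence for EII.}
Here $F(1)>0$.
While $f_p>0$, the function $v=f_p'/(pf_p)$ satisfies
\begin{multline*}
[1+(k-2m)z^2]v'=2(m-k)zv+k\\
-p\left\{[1+(k-2m)z^2]v^2+2(m-k)zv+k\right\}.
\end{multline*}
The quadratic in braces has discriminant $4(m^2z^2-k)<0$ on $[0,1]$.
So $v'\leq-(cp-C)(1+v^2)$, and $f_p$ has a zero in $[0,1]$ for large $p$.
Let $p_*$ be the smallest $p>1$ for which it has one.
Then $f_{p_*}\geq0$ on $[0,1]$, and it cannot have a double zero.
Its zero is therefore at $z=1$, with $f_{p_*}'(1)<0$.
Thus $F(p_*)<0$, and there is an admissible $p\in(1,p_*)$.

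\emph{Ranges for EII and EEEI.}
Fix $p>0$ with $p\neq1$, put $m=\omega k$, and let $k\to0$.
Uniformly for bounded $\omega$,
\[
f_p=1-\tfrac12kp(p-1)z^2+O(k^2)
\]
in $C^1[0,1]$.
So $f_p>0$ and
\[
F(p)=kp(1-p-\omega)+O(k^2).
\]
For small $k$, this vanishes at some $\omega$ near $1-p$, and $k>m^2$.
The corresponding $m$ lies in $(-1,0)$ if $p>1$, and in $(0,1)$ if $p<1$.

\emph{Range for EEI.}
Fix $p\in(1/2,1)$.
Put $k=2m+\Omega^2$, where $\Omega=\omega m$ and $\omega>1$, so that $k>m^2$.
Equation~\eqref{eq:ode} gives
\[
f_p(z)={}_2F_1(-\tfrac p2,B;\tfrac12;-\Omega^2z^2),\quad B=\frac{k(1-p)}{2\Omega^2}.
\]
Let $m\to\infty$ with $\omega$ fixed, so that $B=(1-p)/2+O(1/m)$.
Near $z=1$, the connection formula at infinity~\cite{DLMF} gives
\[
f_p=C_1(\Omega z)^p+C_2(\Omega z)^{-2B}+O(\Omega^{p-2}).
\]
This expansion can be differentiated in $z$, and $C_1$ and $C_2$ are continuous in $B$.
At $B=(1-p)/2$ the hypergeometric function equals $\mathrm{Re}\,(1+i\Omega z)^p$.
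Hence $C_1\to\cos(\pi p/2)$ and $C_2\to p\sin(\pi p/2)$.
Writing $F(p)=f_p'(1)-m[pf_p(1)-f_p'(1)]$, we obtain
\[
F(p)=p\,\Omega^p\left[\cos\frac{\pi p}2-\frac1\omega\sin\frac{\pi p}2+o(1)\right].
\]
The limit of the bracket changes sign at $\omega=\tan(\pi p/2)>1$.
For large $m$, some $\omega>1$ therefore makes $p$ admissible.
This completes the proof of Theorem~\ref{th:all}.

\end{document}
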